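\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\SO}{\texttt{SAROS}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Sequential Learning\\ over Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence bounds of Burashnikova, Maximov and Amini for the recommendation algorithm \SO. The convex and non-convex bounds both follow from one inequality for a smooth potential, and no variance estimate is needed. The original theorem is false as printed, so we prove a corrected statement and support the corrections with counterexamples. For the idealized updates analyzed in the original proof, we obtain both bounds with their original constants from every starting point. For the actual algorithm, the same bounds hold when the initial error $\Delta$ is at most $7$. Beyond that they hold up to a factor of order $\sqrt{\Delta}$, and we show that no constant step size removes this factor.
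\end{abstract}

\section{Introduction}

Recommender systems are often trained on clicks that arrive one user session at a time. The algorithm \SO{} \cite{BMA} cuts each session into blocks of clicked and unclicked items, and takes one gradient step per block. Theorem~1 of \cite{BMA} asserts that after $N$ users, each with between $b$ and $B$ blocks, the error is at most
\begin{equation}\label{eq:R}
R(\Delta)=\frac{\beta B\Delta^2}{N}+2\Delta\sqrt{\frac{BS}{N}},
\qquad S=\sigma^2+\frac{3\gamma^2}{b}.
\end{equation}
Here $\Delta$ measures the initial error, and $\beta,\gamma,\sigma$ are smoothness and noise constants. The error is a squared gradient norm in general, and the excess loss when the ranking loss is convex.

Our starting point is that $BS\ge 3\gamma^2B/b$. The bound \eqref{eq:R} is therefore no better than what one gets from the sole fact that a gradient has length at most $\gamma$. This lets us drop the analysis of the dependence between blocks, the splitting of gradients into mean and noise, and the constant $\sigma$. What remains is one Taylor inequality per session and a telescoping sum. The convex and non-convex cases differ only in the function being expanded.

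The argument also closes a gap. The original proof treats every gradient of a session as an unbiased estimate of the gradient at the start of that session, although the weights move in the meantime. We account for this drift and determine its cost. Since the printed theorem is false, we state explicitly each point at which ours differs from it.

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow, and Section~\ref{sec:frame} fixes the model. Section~\ref{sec:analysis} states the theorem, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{sec:proofs} and does not depend on the counterexamples.

\section{Related work}\label{sec:related}

Two analyses of \SO{} are closest to ours. The original one \cite{BMA} first bounds the variance of an average of dependent block gradients. It then adapts the computations of Ghadimi and Lan \cite{GL}, once for non-convex losses and once for convex ones. The later journal paper \cite{JAIR} argues block by block, but under a different hypothesis: for each user, the bias of a block gradient at the current weights is assumed small relative to the true gradient. Its Theorem~1 bounds only the gradient norm, with constants different from \eqref{eq:R}.

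Taking several steps on one user's data is also the mechanism of local stochastic gradient descent \cite{Stich,YYZ} and of sequential federated learning \cite{LL}. The convex guarantee in \cite{LL} requires every client's loss to be convex, whereas here only the average is. Wang et al.\ \cite{Wang} showed that unequal numbers of local steps change the objective being minimized. One of our counterexamples is an instance of their observation.

The tools we use are classical. Viewing a pass of incremental steps as one gradient step plus a second-order error is standard \cite{BT}, as is bounding the drift by the sum of the step lengths \cite{NB,Stich,YYZ}. Measuring progress by a general smooth non-negative potential is the pseudogradient method of Polyak and Tsypkin \cite{PT}. Recursions whose error term contains the square root of the potential appear in the study of inexact gradient methods \cite{SLB}. Our contribution is to show that these tools alone give both bounds with the constants of \eqref{eq:R}, and to identify where those bounds fail.

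\section{Problem Setting and Framework}\label{sec:frame}

The sets of users and items are finite, and $\|\cdot\|$ is the Euclidean norm on $\R^d$. The data are $N$ independent and identically distributed sessions, indexed by $u=1,\dots,N$. A session consists of a random user $v$, a finite \emph{pattern} of clicks and non-clicks, and an item at each position of the pattern. Given $v$ and the pattern, the items are independent, with law $\mathcal D_v^+$ at clicked positions and $\mathcal D_v^-$ at the others.

This covers the model of \cite{BMA}, in which a user's items are drawn i.i.d. It also allows sessions to be stopped or filtered according to their clicks.

\subsection{Learning Objective}

Let $\ell_{v,i,i'}(\omega)$ be the loss of the weights $\omega\in\R^d$ on a user $v$, a clicked item $i$ and an unclicked item $i'$. The loss of a user and the ranking loss are
\[
\widehat\Loss_v(\omega)=\E_{(i,i')\sim\mathcal D_v^+\otimes\mathcal D_v^-}\,\ell_{v,i,i'}(\omega),
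\qquad
\Loss(\omega)=\E_v\,\widehat\Loss_v(\omega).
\]
For uniform $\mathcal D_v^\pm$, the first is the usual average over pairs. As in \cite{BMA}, $\Loss$ is assumed to have a minimizer $\omega_*$.

\subsection{Algorithm \SO}

The pattern of a session determines $K$ disjoint blocks, each containing at least one click and one non-click. For $0\le t<K$, let $f_t$ be the average of $\ell_{v,i,i'}$ over the clicked--unclicked pairs of block $t$. Starting from a fixed $\omega_1^0$, with step size $\eta>0$, session $u$ performs
\begin{equation}\label{eq:update}
\omega_u^{t+1}=\omega_u^t-\eta\nabla f_t(\omega_u^t)\quad(0\le t<K),
\qquad \omega_{u+1}^0=\omega_u^K .
\end{equation}
The output is $\bar\omega_N=\frac1N\sum_{u=1}^N\omega_u^0$. The factor $1/N$ is missing in \cite{BMA}, which we take to be a misprint.

The \emph{frozen variant} uses $\nabla f_t(\omega_u^0)$ in place of $\nabla f_t(\omega_u^t)$ in \eqref{eq:update}. It is the process for which the unbiasedness step of the original proof is valid.

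\section{Analysis}\label{sec:analysis}

The first assumption is that of \cite{BMA}, except that we do not need second derivatives.

\begin{assumption}\label{a:one}
Each $\ell_{v,i,i'}$ is non-negative and has a $\gamma$-Lipschitz gradient. The gradient of $\Loss$ is $\beta$-Lipschitz, where $0<\beta\le\gamma$. For all $\omega$, $\E_v\|\nabla\widehat\Loss_v(\omega)-\nabla\Loss(\omega)\|^2\le\sigma^2$. Almost surely, $1\le b\le K\le B$.
\end{assumption}

The original proof uses two more conditions that its theorem does not list.

\begin{assumption}\label{a:two}
\textup{(a)} $\|\nabla\ell_{v,i,i'}(\omega)\|\le\gamma$ for all $v,i,i',\omega$.
\textup{(b)} The mean number of blocks $m=\E[K\mid v]$ does not depend on $v$.
\end{assumption}

Condition (a) is the hypothesis of Lemma~1 in \cite{BMA}, in the form in which it is used there, and it is the source of the term $3\gamma^2/b$. Condition (b) is implicit when that proof takes the number of blocks out of an expectation over users. Neither can be omitted (Section~\ref{sec:examples}).

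The two errors and their initial scales are
\begin{align*}
\Err_\Loss&=\frac1{\beta N}\sum_{u=1}^N\E\|\nabla\Loss(\omega_u^0)\|^2,
&\Delta_\Loss^2&=\frac2\beta\bigl(\Loss(\omega_1^0)-\Loss(\omega_*)\bigr),\\
\Err_\omega&=\E\,\Loss(\bar\omega_N)-\Loss(\omega_*),
&\Delta_\omega^2&=\|\omega_1^0-\omega_*\|^2 .
\end{align*}
As in the original proof, errors are measured in expectation at the horizon $N$, and the gradient is taken at a random session, not at the last one. The claim of \cite{BMA} is that $\Err_\Loss\le R(\Delta_\Loss)$, and that $\Err_\omega\le R(\Delta_\omega)$ for convex $\Loss$, whenever
\[
0<\eta\le\eta_0=\min\Bigl\{\frac1{\beta B},\frac1{\sqrt{NBS}}\Bigr\}.
\]
This cannot hold for all such $\eta$, and the original proof in fact tunes the step size. We do so too.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:one} and~\ref{a:two} hold, and let $\Delta>0$. Take either $\Err=\Err_\Loss$ with $\Delta\ge\Delta_\Loss$, or, if $\Loss$ is convex, $\Err=\Err_\omega$ with $\Delta\ge\Delta_\omega$. Put
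\[
\rho=1+\sqrt2\,\Delta,\qquad \eta_*=\frac{\Delta}{\gamma\sqrt{\rho\,mBN}} .
\]
Then for every $0<\eta\le\eta_*$, algorithm \SO{} satisfies
\begin{equation}\label{eq:main}
\Err\le\frac{\Delta^2}{\eta mN}.
\end{equation}
Moreover:
\begin{enumerate}[label=\textup{(\roman*)}]
\item The step $\eta=\eta_*$ gives
\[
\Err\le\Delta\gamma\sqrt{\frac{\rho B}{bN}}\le\sqrt{\frac{\rho}{12}}\;R(\Delta).
\]
In particular, $\Err\le R(\Delta)$ whenever $\Delta\le7$.
\item If $\Delta\le2$, the step $\eta=\min\{\eta_0,\eta_*\}$, which lies in the original range, gives $\Err\le R(\Delta)$.
\item One may instead take $\rho=1$ for the frozen variant, and $\rho=1+\gamma/\beta$ for the error $\Err_\Loss$ of \SO. With $\eta=\eta_*$, the bound $\Err\le R(\Delta)$ then holds for every $\Delta$ in the first case, and for every $\Delta$ in the second case provided $\gamma\le11\beta$.
\end{enumerate}
\end{theorem}

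For the frozen variant, the theorem gives both original bounds from every starting point. It even improves them, since the first term of \eqref{eq:R} and the dependence on $\sigma$ disappear. For \SO{} itself, the drift is paid for by the term $\sqrt2\,\Delta$ in $\rho$. The individual losses are never required to be convex.

A restriction like the one in (ii) is already latent in \cite{BMA}. The step chosen in that proof is $\min\{1/(\beta B),\Delta/\sqrt{NBS}\}$, and its second entry respects the stated cap $1/\sqrt{NBS}$ only when $\Delta\le1$.

\section{Counterexamples}\label{sec:examples}

We now show why the statement had to change. The explicit examples have $d=1$, have twice continuously differentiable losses and a convex $\Loss$, and satisfy Assumption~\ref{a:one}.

\paragraph{Arbitrarily small steps.}
Take any instance with $\nabla\Loss(\omega_1^0)\neq0$. As $\eta\to0$, both errors tend to positive limits that do not depend on $N$. Since $R(\Delta)\to0$ as $N\to\infty$, neither bound can hold for all $\eta\le\eta_0$.

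\paragraph{Unbounded gradients.}
Take one user, whose sessions consist of one non-click and one click. Let $\ell(\omega)=\frac12(\omega-\xi)^2$, where the clicked item sets $\xi=\pm\sqrt N$ with equal probabilities. Start at $\omega_1^0=1$. We may take $\beta=\gamma=\sigma=b=B=1$, and then $\Delta_\Loss=\Delta_\omega=1$.

For any $\eta$, each $\omega_u^0$ has the form $c+\sum_{j=1}^Nw_j\xi_j$, with deterministic coefficients satisfying $c+\sum_jw_j=1$. So does $\bar\omega_N$. The second moment of such a variable is
\[
c^2+N\sum_jw_j^2\ge c^2+(1-c)^2\ge\tfrac12 .
\]
Hence $\Err_\Loss\ge1/2$ and $\Err_\omega\ge1/4$, while $R(1)=1/N+4/\sqrt N$. Without Assumption~\ref{a:two}(a), both bounds thus fail for large $N$ and every step size.

\paragraph{User-dependent block counts.}
Let $g(x)=\sqrt{1+x^2}$ and take two equally likely users. The first has $K=1$ and loss $g(\omega-1)$ on every pair. The second has $K=2$ and loss $g(\omega+1)$ on every pair. We may take $\beta=\gamma=\sigma=b=1$ and $B=2$, so that $\eta_0=1/\sqrt{8N}$. Also $\omega_*=0$.

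With $m=\E K=3/2$ we have $\E\sum_{t<K}\nabla f_t=m\nabla\widetilde\Loss$, where
\[
\widetilde\Loss(\omega)=\tfrac13\,g(\omega-1)+\tfrac23\,g(\omega+1).
\]
This identity is the only use of Assumption~\ref{a:two}(b) in the proof of \eqref{eq:main}, so the convex case of \eqref{eq:main} applies to $\widetilde\Loss$. That function is strictly convex, with a minimizer $\widetilde\omega\in(-1,0)$.

Start at $\widetilde\omega$. Any $\eta\le\eta_0$ equals $\eta_*$ for some $\Delta\in(0,1]$, because $3N\eta^2\le3/8<1/(1+\sqrt2)$. Therefore
\[
\E\,\widetilde\Loss(\bar\omega_N)-\widetilde\Loss(\widetilde\omega)\le 2\rho\eta\le 5/\sqrt{8N}.
\]
It follows that $\bar\omega_N\to\widetilde\omega\ne\omega_*$ in probability, however $\eta\le\eta_0$ is chosen. Without Assumption~\ref{a:two}(b), the error $\Err_\omega$ need not even tend to zero.

\paragraph{A distant starting point.}
This example satisfies both assumptions. Let
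\[
h(x)=\begin{cases}(3+6x^2-x^4)/8,&|x|\le1,\\ |x|,&|x|\ge1.\end{cases}
\]
Then $h\in C^2$, $|h'|\le1$, $0\le h''\le3/2$ and $|x|\le h(x)\le|x|+1$. Put $D=16N$. Take two equally likely users, both with $K=2$, whose losses on every pair are
\[
\ell_1(\omega)=h(\omega-D+1),\qquad
\ell_2(\omega)=D\,h(\omega/D)+D-\ell_1(\omega).
\]
Both are non-negative, and $\Loss(\omega)=\frac D2\bigl(h(\omega/D)+1\bigr)$ is convex with $\omega_*=0$. The assumptions hold with $\gamma=\sigma=b=B=2$ and $\beta=3/(4D)$. Start at $\omega_1^0=D$, so that $\Delta_\omega=D$ and $\Delta_\Loss=\sqrt{5/6}\,D$.

If $\eta\ge2$, the first user moves from $D$ to $D-\eta$ and back to $D$. The second user does not move, since $\ell_2'(D)=0$. If $\eta<2$, each of the $2N$ steps has length less than $4$, so the weights travel less than $D/2$. In both cases $\omega_u^0\ge D/2$ for all $u$, and hence
\[
\Err_\Loss\ge\frac{\Loss'(D/2)^2}{\beta}=\frac{121D}{768},
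\qquad
\Err_\omega\ge\Loss(D/2)-\Loss(0)=\frac{23D}{256}.
\]
For every $\eta>0$, both errors therefore exceed
\[
\frac D{12}=\frac{4N}3=\frac{D^{3/2}}{48\sqrt N},
\qquad\text{whereas}\qquad R(D)=24+32\sqrt{20N}.
\]
So for large $N$ no step size gives either original bound. The example also shows that the order $\Delta^{3/2}$ in Theorem~\ref{thm:main}(i) cannot be lowered in a bound $C(\Delta)/\sqrt N$ valid for all $N$ and $\beta$.

\section{Conclusion}\label{sec:conclusion}

Both convergence bounds for \SO{} follow from a single potential inequality, without any control of the variance. The original constants hold in full for the frozen updates, and hold for the actual algorithm when the initial error is moderate. From distant starting points, an extra factor of order $\sqrt\Delta$ is sufficient and, in the worst case, necessary. Like the original analysis, ours requires global bounds on the gradients and on their Lipschitz constants.

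\appendix
\section{Proofs}\label{sec:proofs}

Choose the potential $\Phi$ according to the error to be bounded, and write $P=\langle\nabla\Phi,\nabla\Loss\rangle$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
\Err&\Phi(\omega)&P(\omega)\\\hline
\Err_\Loss&(\Loss(\omega)-\Loss(\omega_*))/\beta&\|\nabla\Loss(\omega)\|^2/\beta\\
\Err_\omega&\frac12\|\omega-\omega_*\|^2&\langle\omega-\omega_*,\nabla\Loss(\omega)\rangle\ge\Loss(\omega)-\Loss(\omega_*)
\end{array}
\]
In both cases, using convexity of $\Loss$ in the second,
\begin{equation}\label{eq:setup}
\Phi\ge0,\qquad P\ge0,\qquad 2\Phi(\omega_1^0)\le\Delta^2,\qquad
\Err\le\frac1N\sum_{u=1}^N\E P(\omega_u^0).
\end{equation}
Also $\nabla\Phi$ is $1$-Lipschitz, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
2\Phi(\omega+z)\le2\Phi(\omega)+2\langle\nabla\Phi(\omega),z\rangle+\|z\|^2 .
\end{equation}
Taking $z=-\nabla\Phi(\omega)$ shows that $\|\nabla\Phi\|^2\le2\Phi$.

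\begin{lemma}\label{lem:session}
If one random session takes a fixed point $\omega$ to $\omega^+$, then
\[
2\,\E\Phi(\omega^+)\le2\Phi(\omega)-2\eta mP(\omega)+\eta^2\gamma^2mB\bigl(1+\|\nabla\Phi(\omega)\|\bigr).
\]
For the frozen variant, the term $\|\nabla\Phi(\omega)\|$ may be omitted.
\end{lemma}

\begin{proof}
Let $G=\sum_{t<K}\nabla f_t(\omega)$. Given the user and the pattern, the positions of the blocks are fixed, and each clicked--unclicked pair has law $\mathcal D_v^+\otimes\mathcal D_v^-$. Hence
\[
\E G=\E\bigl[K\nabla\widehat\Loss_v(\omega)\bigr]=m\nabla\Loss(\omega).
\]
Each step has length at most $\eta\gamma$, so the weights after $t$ steps are within $\eta\gamma t$ of $\omega$. Since $\nabla f_t$ is $\gamma$-Lipschitz, the displacement $z=\omega^+-\omega$ satisfies
\[
\|z\|\le\eta\gamma K,\qquad
\|z+\eta G\|\le\eta\sum_{t<K}\gamma\cdot\eta\gamma t\le\tfrac12\eta^2\gamma^2K^2 .
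\]
Substituting in \eqref{eq:taylor},
\[
2\Phi(\omega^+)\le2\Phi(\omega)-2\eta\langle\nabla\Phi(\omega),G\rangle+\eta^2\gamma^2K^2\bigl(1+\|\nabla\Phi(\omega)\|\bigr).
\]
Now take expectations and use $\E K^2\le B\,\E K=mB$. For the frozen variant $z+\eta G=0$, so the term $\|\nabla\Phi(\omega)\|$ does not arise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_u=2\,\E\Phi(\omega_u^0)$ and $p_u=\E P(\omega_u^0)$. If $a_u\le2\Delta^2$, then
\begin{equation}\label{eq:rho}
1+\E\|\nabla\Phi(\omega_u^0)\|\le1+\sqrt{a_u}\le\rho .
\end{equation}
Session $u$ is independent of $\omega_u^0$, and $\eta\le\eta_*$ means $\eta^2\gamma^2mB\rho\le\Delta^2/N$. So whenever $a_u\le2\Delta^2$, Lemma~\ref{lem:session} gives
\begin{equation}\label{eq:rec}
a_{u+1}+2\eta m\,p_u\le a_u+\Delta^2/N .
\end{equation}
As $a_1\le\Delta^2$ and $p_u\ge0$, induction shows that $a_u\le(1+\frac{u-1}N)\Delta^2$ and that \eqref{eq:rec} holds, for all $u\le N$. Summing \eqref{eq:rec} yields $2\eta m\sum_{u\le N}p_u\le2\Delta^2$. By \eqref{eq:setup}, this proves \eqref{eq:main}.

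For (i), substitute $\eta_*$ in \eqref{eq:main}, and use $m\ge b$ and $R(\Delta)\ge\Delta\gamma\sqrt{12B/(bN)}$.

For (ii), the case $\eta=\eta_*$ is covered by (i). If $\eta=\eta_0$, then \eqref{eq:main} and $m\ge1$ give
\[
\Err\le\max\bigl\{\beta B\Delta^2/N,\ \Delta^2\sqrt{BS/N}\bigr\},
\]
which is at most $R(\Delta)$ when $\Delta\le2$.

For (iii), the value of $\rho$ was needed only in \eqref{eq:rho}, to bound the last factor in Lemma~\ref{lem:session}. For the frozen variant that factor is $1$. For $\Err_\Loss$ it is $1+\|\nabla\Loss\|/\beta\le1+\gamma/\beta$.
\end{proof}

The proof is complete. The following remark is included only for comparison with \cite{BMA}.

\begin{remark}
For the frozen variant, the step $\eta=\min\{1/(\beta B),\Delta/\sqrt{NBS}\}$ chosen in the original proof also gives $\Err\le R(\Delta)$ for every $\Delta$. Given the user and the pattern, the terms of $G$ are independent, each with variance at most $\gamma^2$. Thus
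\[
\E\|G\|^2\le\E\bigl[K^2\|\nabla\widehat\Loss_v\|^2+K\gamma^2\bigr]\le mB\bigl(\|\nabla\Loss\|^2+S\bigr)\le mB(\beta P+S).
\]
In the convex case, the last step uses $\|\nabla\Loss(\omega)\|^2\le\beta\langle\nabla\Loss(\omega),\omega-\omega_*\rangle$, which holds for a convex function with a $\beta$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes}. Applying \eqref{eq:taylor} with $z=-\eta G$ and using $\eta\beta B\le1$ gives $a_{u+1}\le a_u-\eta mp_u+\eta^2mBS$. Summing, $\Err\le\Delta^2/(\eta mN)+\eta BS\le R(\Delta)$.
\end{remark}

\end{document}
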